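# How Long does the Neural Tangent Kernel of a Wide Contrastive Model Stay Constant?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel models of contrastive learning presuppose that the neural tangent kernel (NTK) of a wide network does not move during training. For two-layer networks of width $M$ and cosine similarity losses, Anil, Esser and Ghoshdastidar (2024) proved this for $M^\alpha$ steps of gradient descent, $\alpha<1/4$, and asked whether it persists until convergence. We determine the true time horizon and the true size of the change. For analytic losses such as InfoNCE, standard smooth activations, pairwise non-parallel inputs and a small constant learning rate, the NTK changes by $O(t^{2/3}/M)$ in the first $t\le cM^{3/2}$ steps. We prove a matching lower bound for a broad class of datasets. On this class the NTK is asymptotically constant for $t$ steps if and only if $t=o(M^{3/2})$, so the question has a negative answer. The obstruction is the small constant added to the norms in the cosine. If the norms are smoothly clamped instead, gradient descent converges and the NTK changes by $O(1/M)$ over the entire run. The main tool is a gradient inequality for normalised losses that remains valid as the representations diverge.

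## 1 Introduction

Contrastive methods learn a representation by comparing the embeddings of related and unrelated inputs. In the most common objectives, such as the InfoNCE loss (van den Oord et al., 2018) as used in SimCLR (Chen et al., 2020), the comparison is a cosine. Theoretical work on self-supervised learning often replaces the network by a kernel machine and appeals to the NTK (Jacot et al., 2018) for justification; see, for example, Simon et al. (2023). This replacement is justified only while the NTK stays close to its initial value.

For the squared loss, the NTK of a wide network is constant throughout training (Jacot et al., 2018; Liu et al., 2020). Its rate of change is of order $1/M$ (Dyer and Gur-Ari, 2020; Huang and Yau, 2020). For cross-entropy, constancy eventually fails (Yu et al., 2025). Plenk et al. (2026) recover it for losses that are convex in the outputs, given regularisation or a Polyak–Łojasiewicz inequality. Fleissner et al. (2025) treat the Barlow Twins loss, trained to a fixed tolerance. Cosine similarity losses are covered by none of these results. They are non-convex in the outputs, and their infimum may be approached only at infinity.

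The closest work is that of Anil et al. (2024). Their main theorem bounds the change of the NTK by $O(M^{-1/6}\log^3M)$ over $M^{1/6}$ steps, and gives a vanishing bound over $M^\alpha$ steps for each $\alpha<1/4$. To our knowledge, no longer horizon has been established for these losses.

**Motivation and Contributions.** We ask *how long the NTK stays constant under a cosine similarity loss, how fast it moves, and whether it is constant until convergence.* In the following summary, the learning rate and the stabilising constant $\delta$ in the cosine are fixed.

1. In Section 3 we prove upper bounds.

   *Observation 1:* For arbitrary bounded data, elementary arguments already give constancy for $o(\sqrt M)$ steps. They give $o(M)$ steps if the loss is smooth and the learning rate is small (Proposition 8).

   *Observation 2:* For analytic losses and non-parallel inputs, constancy holds for $o(M^{3/2})$ steps. If the activation has a Lipschitz second derivative, the change is $O(t^{2/3}/M)$ (Theorem 12). At $t=M^{1/6}$ this is $O(M^{-8/9})$.

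   *Observation 3:* If the norms in the cosine are smoothly clamped at $\delta$ rather than shifted by $\delta$, the weights converge and the change is $O(1/M)$ for all time (Corollary 13).

2. In Section 4 we prove lower bounds.

   *Observation 1:* The rate $t^{2/3}/M$ is attained (Theorem 18). This applies, for example, to InfoNCE when each sample has its own positive view, once the loss is below chance level.

   *Observation 2:* The horizon $M^{3/2}$ is therefore exact (Corollary 19), and the open problem of Anil et al. has a negative answer for their similarity measure.

Section 5 gives an upper bound for deep networks and states what remains open. All proofs are in the appendix.

## 2 Preliminaries and Problem Setup

We use the model of Anil et al. (2024), with a wider family of normalisations.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm (the spectral norm for matrices), $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B$ for the closed unit ball of $\mathbb R^Z$. We fix a failure probability $\epsilon\in(0,1)$. The positive constants $C,c$ may change from line to line. They may depend on $\epsilon$ and on the fixed ingredients of the problem: dimensions, data, loss, activation, and the parameters $p$ and $y$ introduced below. They never depend on $M$, $t$, $\eta$ or $\delta$. The events of probability $1-\epsilon$ in our statements do not depend on $t$, $\eta$ or $\delta$.

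### 2.1 Cosine Similarity Losses

The dataset consists of samples $x_n\in\mathbb R^D$, $n\in[N]$, each with positive or negative partners $x_{n,1},\dots,x_{n,Q}$. An input may occur several times. For an embedding $f:\mathbb R^D\to\mathbb R^Z$, the loss is

$$
\mathcal L=\frac1N\sum_{n=1}^N l\Big(\big\{u(f(x_n))^\top u(f(x_{n,q}))\big\}_{q=1}^Q\Big),\qquad u(f)=\frac{f}{\nu_p(\|f\|)}. \tag{1}
$$

Here $\delta\in(0,1]$, $p\in\{1,2,\dots\}\cup\{\infty\}$, and

$$
\nu_p(r)=(r^p+\delta^p)^{1/p}\quad(p<\infty),\qquad
\nu_\infty(r)=\begin{cases}r,& r\ge\delta,\\ (r^2+\delta^2)/(2\delta),& r<\delta.\end{cases}
$$

The case $p=1$ is the similarity of Anil et al. The case $p=\infty$ is a differentiable version of the clamp $\max\{r,\delta\}$. It gives the exact cosine whenever both norms are at least $\delta$.

Let $\bar x_1,\dots,\bar x_P$ be the distinct training inputs, let $f_a=f(\bar x_a)$, and let $F=(f_1,\dots,f_P)\in\mathbb R^{PZ}$. We write (1) as

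$$
\mathcal L=L(F)=\Psi\big(u(f_1),\dots,u(f_P)\big),
$$

where $\Psi:\mathbb B^P\to\mathbb R$ does not depend on $\delta$.

**Assumption 1 (Bounded inputs, differentiable loss).** The inputs lie in $\mathcal X=\{x:\|x\|_\infty\le c_{in}\}$, and $l$ is continuously differentiable on $[-1,1]^Q$.

**Assumption 2 (Analytic loss).** The function $l$ is real analytic on a neighbourhood of $[-1,1]^Q$.

Linear, softmax and InfoNCE losses, at any temperature, satisfy Assumption 2.

### 2.2 Embedding Function

The network is

$$
f(x;\theta)=\frac1{\sqrt M}W^\top\phi(Vx)=\frac1{\sqrt M}\sum_{m=1}^M w_m\,\phi(v_m^\top x).
$$

The neurons $\xi_m=(w_m,v_m)\in\mathbb R^Z\times\mathbb R^D$ are initialised as independent standard Gaussian vectors. Both layers are trained by gradient descent, $\theta(t+1)=\theta(t)-\eta\nabla_\theta\mathcal L(\theta(t))$.

**Assumption 3 (Smooth activation).** Both $\phi$ and $\phi'$ are Lipschitz.

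**Assumption 4 (Non-degeneracy).** The activation is not affine. The $\bar x_a$ are non-zero and no two of them are parallel.

**Assumption 5 (Taylor coefficients).** The activation is infinitely differentiable and each derivative of positive order is bounded. Moreover, $\phi^{(j)}(0)\ne0$ either for all large even $j$ or for all large odd $j$.

Assumptions 1 and 3 correspond to those of Anil et al. and are in force throughout. Assumption 5 is used only for the lower bound. It holds for tanh, sigmoid, erf, softplus, GELU and SiLU.

### 2.3 Measuring the Change in NTK

The NTK is $K_{ij}(x,\tilde x;\theta)=\nabla_\theta f_i(x;\theta)^\top\nabla_\theta f_j(\tilde x;\theta)$. We study the same quantity as Anil et al.,

$$
\Delta(t)=\max_{s\le t}\ \max_{i,j\in[Z]}\ \sup_{x,\tilde x\in\mathcal X}\big|K_{ij}(x,\tilde x;\theta(s))-K_{ij}(x,\tilde x;\theta(0))\big|.
$$

For a function $k$ of one neuron $\xi=(w,v)$, put $[k]_t=\frac1M\sum_m k(\xi_m(t))$, and let $\mathbb Ek$ be its standard Gaussian mean. Then $K_{ij}(x,\tilde x;\theta(t))=[k^{ij}_{x,\tilde x}]_t$, where

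$$
k^{ij}_{x,\tilde x}(\xi)=\mathbf 1_{i=j}\,\phi(v^\top x)\phi(v^\top\tilde x)+w_iw_j\,\phi'(v^\top x)\phi'(v^\top\tilde x)\,x^\top\tilde x. \tag{2}
$$

For $\alpha=(a,z)\in[P]\times[Z]$ let $\psi_\alpha(\xi)=w_z\phi(v^\top\bar x_a)$, so that $F_\alpha(t)=\sqrt M\,[\psi_\alpha]_t$. Define

$$
d(t)=-\eta\nabla L(F(t)),\qquad S(t)=\sum_{s<t}\|d(s)\|_1,\qquad X_\alpha k=\nabla\psi_\alpha^\top\nabla k .
$$

In this notation, gradient descent reads

$$
\xi_m(t+1)=\xi_m(t)+\frac1{\sqrt M}\sum_\alpha d_\alpha(t)\,\nabla\psi_\alpha(\xi_m(t)). \tag{3}
$$

**Lemma 6 (Regularity of the loss).** *We have $\|\nabla L\|_1\le C/\delta$. If $\nabla l$ is Lipschitz, then $\|\nabla L(F)-\nabla L(F')\|_1\le C\delta^{-2}\|F-F'\|_\infty$. These constants do not depend on the dataset, given $Q$. For $p<\infty$,*

$$
\|\nabla L(F)\|\ge\frac{\delta^p}{(\delta+\|F\|)^{p+1}}\,\big\|\nabla\Psi\big(u(f_1),\dots,u(f_P)\big)\big\|. \tag{4}
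$$

Call $k$ *pseudo-Lipschitz* if $\|k(\xi)-k(\xi')\|\le A(1+\|\xi\|+\|\xi'\|)^A\|\xi-\xi'\|$ for some constant $A$. Let $\mathcal E_0$ be the event $[e^{\|\xi\|}]_0\le(4/\epsilon)\,\mathbb Ee^{\|\xi\|}$. By Markov's inequality it has probability at least $1-\epsilon/4$.

**Lemma 7 (Change in averages over neurons).** *On $\mathcal E_0$, suppose that $S(t)\le\sqrt M$. The following hold with constants that depend on $k$ only through $A$.*

*(i) If $k$ is pseudo-Lipschitz, then $|[k]_t-[k]_0|\le CS(t)/\sqrt M$.*

*(ii) If $\nabla k$ is pseudo-Lipschitz, then for $s<t$,*

$$
\Big|[k]_{s+1}-[k]_s-\frac1{\sqrt M}\sum_\alpha d_\alpha(s)[X_\alpha k]_s\Big|\le \frac{C\|d(s)\|_1^2}{M}. \tag{5}
$$

*If also $\|d(s)\|_1\le1$ for all $s<t$, then*

$$
|[k]_t-[k]_0|\le\frac{S(t)}{\sqrt M}\max_{\alpha,\,s<t}|[X_\alpha k]_s|+\frac{CS(t)}M. \tag{6}
$$

Iterating (6) gives a discrete form of the neural tangent hierarchy of Huang and Yau (2020). The main difficulty is to control $S(t)$.

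## 3 On the Constancy of NTKs over Long Training Times

### 3.1 NTK Remains Constant for $o(M)$ Steps on Any Dataset

We begin with bounds that need neither analyticity nor non-degeneracy. The second rests on the standard descent lemma.

**Proposition 8 (Bounds for arbitrary data).** *On $\mathcal E_0$ the following hold, with constants independent of $N$ and of the choice of inputs in $\mathcal X$.*

*(a) If $\eta t\le c\,\delta\sqrt M$, then $\Delta(t)\le C\eta t/(\delta\sqrt M)$.*

*(b) If $\nabla l$ is Lipschitz, $\eta\le c\,\delta^2$ and $\eta t\le cM$, then $\Delta(t)\le C\sqrt{\eta t/M}$.*

### 3.2 NTK Remains Constant for $o(M^{3/2})$ Steps on Non-Degenerate Data

Let $G_{\alpha\beta}=\mathbb E[\nabla\psi_\alpha^\top\nabla\psi_\beta]$ be the infinite-width NTK on the training set, and let $\Sigma_{ab}=\mathbb E[\phi(v^\top\bar x_a)\phi(v^\top\bar x_b)]$. The next fact is known (see Du et al., 2019; Carvalho et al., 2024). We include a short proof.

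**Lemma 9 (Positivity of the limiting kernel).** *Under Assumption 4, $\Sigma$ and $G$ are positive definite.*

The relevant length scale is

$$
R(t)=1+(\delta^p\eta t)^{1/(p+2)}\quad(p<\infty),\qquad R(t)=1\quad(p=\infty).
$$

It arises because the radial derivative of the loss at an embedding of norm $r$ is $O(\delta^p r^{-p-1})$, and solutions of $\dot r=\delta^pr^{-p-1}$ grow at this rate. This observation does not bound the trajectory. The angular derivatives can be much larger, the embeddings can have very different norms, and the kernel couples them all. The following inequality deals with these effects.

**Lemma 10 (Gradient inequality for normalised losses).** *Under Assumption 2 there are a finite non-empty set $\mathcal C\subset\mathbb R$ and constants $\kappa\in(0,1)$, $c>0$, all independent of $\delta$, with the following property. Write $\operatorname{gap}(y)=\operatorname{dist}(y,\mathcal C)$. Every $F\in\mathbb R^{PZ}$ satisfies at least one of*

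$$
(\delta+\|F\|)\,\|\nabla L(F)\|\ge c\operatorname{gap}(L(F))^{1-\kappa}, \tag{7}
$$

$$
\delta\,\|\nabla L(F)\|\ge c\operatorname{gap}(L(F))^{1+1/p}. \tag{8}
$$

*For $p=\infty$, inequality (7) always holds.*

Bounding trajectory length through a gradient inequality goes back to Łojasiewicz and to Kurdyka (1998); see Josz (2023) for gradient descent on bounded sets. Inequalities at infinity appear in D'Acunto and Grandjean (2005). The separation of radial and angular derivatives is central to Kurdyka, Mostowski and Parusiński (2000), and to the directional convergence theorems of Ji and Telgarsky (2020) and Do et al. (2026). What Lemma 10 adds is the explicit exponent in (8), which fixes the speed of divergence. The unknown exponent $\kappa$ affects only constants.

**Lemma 11 (Length of approximate kernel descent).** *Let Assumption 2 hold and let $0<\lambda\le\Lambda$. There are $\eta_0,C>0$, depending only on the loss, $p$, $\lambda$ and $\Lambda$, with the following property. Let $\eta\le\eta_0\delta^2$ and let $G$ be any symmetric matrix with spectrum in $[\lambda,\Lambda]$. Let $F(0),\dots,F(t)$ be any sequence such that*

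$$
\|F(s+1)-F(s)-G\,d(s)\|\le\tfrac\lambda2\|d(s)\|\quad\text{for }s<t,\qquad d(s)=-\eta\nabla L(F(s)). \tag{9}
$$

*Then $L(F(s))$ is non-increasing, and $S(t)\le C(\|F(0)\|+R(t))$.*

From now on, $\lambda$ and $\Lambda$ are the extreme eigenvalues of the limiting kernel $G$, and $\eta_0$ is the corresponding constant. Using Lemma 6, we decrease $\eta_0$ so that $\eta\le\eta_0\delta^2$ also implies $\|d(s)\|_1\le1$. Note that $\eta_0$ does not depend on $\epsilon$. Our main upper bound is the following.

**Theorem 12 (Upper bound on the change in NTK).** *Let Assumptions 1–4 hold. With probability at least $1-\epsilon$, for all $\delta\in(0,1]$, all $\eta\le\eta_0\delta^2$ and all $t$ with $R(t)\le c\sqrt M$, the loss is non-increasing up to step $t$ and*

$$
\sum_{s<t}\|\theta(s+1)-\theta(s)\|\le CR(t),\qquad \Delta(t)\le \frac{CR(t)}{\sqrt M}.
$$

*If $\phi''$ exists and is Lipschitz, then moreover*

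$$
\Delta(t)\le\frac{CR(t)^2}{M}.
$$

*For $p=1$ and $M\ge C$, the last bound gives $\Delta(t)\le C\big(1+(\delta\eta t)^{2/3}\big)/M$ for all $t\le cM^{3/2}/(\delta\eta)$.*

### 3.3 NTK for the Clamped Cosine Remains Constant until Convergence

**Corollary 13 (Constancy for all time).** *Let Assumptions 1–4 hold, and let $p=\infty$, $\eta\le\eta_0\delta^2$ and $M\ge C$. With probability at least $1-\epsilon$, the iterates $\theta(t)$ converge to a stationary point of $\mathcal L$, and $\sup_t\Delta(t)\le C/\sqrt M$. If $\phi''$ is Lipschitz, then $\sup_t\Delta(t)\le C/M$.*

**Remark 14 (Exact cosine).** The same bounds on the NTK hold for gradient flow with $\delta=0$, for as long as no training embedding vanishes. On a compact interval of such times, the flow coincides with the flow for $p=\infty$ and some $\delta>0$. The latter has a locally Lipschitz vector field, so it is the limit of gradient descent as $\eta\to0$. Our constants and events depend on neither $\delta$ nor $\eta$.

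## 4 On the Failure of Constancy after $M^{3/2}$ Steps

In this section $p<\infty$.

### 4.1 Representations Grow at the Maximal Rate

Call $y\in\mathbb R$ a *regular level* if $\nabla\Psi$ has no zero on $\{U\in\mathbb B^P:\Psi(U)\le y\}$. Here $\nabla\Psi$ is the ordinary gradient in $\mathbb R^{PZ}$, including on the boundary of $\mathbb B^P$. In two common settings, every level below the chance value $l(0)$ is regular.

**Lemma 15 (Levels below chance are regular).** *Suppose that one of the following holds.*

*(a) The function $l$ is affine, $\Psi$ is not constant, and no input is paired with itself.*

*(b) Each $x_{n,1}$ occurs exactly once in the dataset, and $\partial_1l$ has no zero on $[-1,1]^Q$.*

*Then every $y<l(0)$ is regular, and $\inf L<l(0)$.*

Case (b) covers InfoNCE with a separate augmented view for each sample and negatives drawn from the other samples.

**Lemma 16 (Growth of the representations).** *In the setting of Lemma 11, let $y$ be a regular level and suppose that $L(F(\lfloor t/2\rfloor))\le y$. Then*

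$$
\delta+\max_{s\le t}\|F(s)\|\ge c\,(\delta^p\eta t)^{1/(p+2)}.
$$

Draganov et al. (2024) observed that finite steps on the exact cosine increase embedding norms. The growth in Lemma 16 has a different cause. It comes from $\delta$ and survives as $\eta\to0$ with $\eta t$ fixed.

### 4.2 Growth of the Representations Moves the NTK

Large outputs need not by themselves change the kernel, since the contributions of the two layers to (2) could cancel. We exclude this by showing that, to second order, $\|W\|_F^2/M$ changes like a fixed linear combination of kernel entries. Write $k^{\rm tr}_{x,\tilde x}=\sum_zk^{zz}_{x,\tilde x}$.

**Lemma 17 (The NTK detects the norm of the output layer).** *Under Assumption 5 there are finitely many $x_{(i)},\tilde x_{(i)}\in\mathcal X$ and $b_i\in\mathbb R$ such that*

$$
h(\xi)=\|w\|^2-\sum_ib_i\,k^{\rm tr}_{x_{(i)},\tilde x_{(i)}}(\xi)
$$

*satisfies $\mathbb E[X_\alpha h]=\mathbb E[X_\beta X_\alpha h]=0$ for all $\alpha,\beta$.*

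**Theorem 18 (Matching lower bound).** *Let Assumptions 1–5 hold and let $y$ be a regular level. With probability at least $1-\epsilon$, the following holds for all $\delta\in(0,1]$, all $\eta\le\eta_0\delta^2$ and all $t$ with $C\le R(t)\le c\sqrt M$. If the loss at step $\lfloor t/2\rfloor$ is at most $y$, then*

$$
c\,\frac{(\delta^p\eta t)^{2/(p+2)}}M\le\Delta(t)\le C\,\frac{(\delta^p\eta t)^{2/(p+2)}}M .
$$

**Corollary 19 (Exact horizon).** *Let Assumptions 1–5 hold, together with (a) or (b) of Lemma 15. Fix $\delta$ and $\eta\le\eta_0\delta^2$. For any sequence of step counts $t_M$,*

$$
\Delta(t_M)\to0\ \text{in probability as }M\to\infty\quad\Longleftrightarrow\quad t_M=o(M^{1+p/2}).
$$

*For the similarity of Anil et al. (2024), the horizon is $M^{3/2}$.*

## 5 Further discussion and open problems

**Deep networks.** Anil et al. expect, on the basis of experiments, that their theorem extends to greater depth. Lemma 11 does not refer to the architecture, and it yields such an extension under initial conditions of the kind they impose. Consider

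$$
h^1=Vx,\qquad h^{j+1}=M^{-1/2}U^j\phi(h^j),\qquad f(x)=M^{-1/2}W^\top\phi(h^H),
$$

with a fixed number $H$ of hidden layers of width $M$.

**Proposition 20 (Upper bound for deep networks).** *Let Assumptions 1–3 hold, and let $\mathcal X_0\subseteq\mathcal X$ contain the training inputs. Suppose that at initialisation:*

- *all weight matrices have spectral norm at most $c_s\sqrt M$, and $\|F(0)\|\le c_s$;*
- *the NTK matrix of the training inputs has smallest eigenvalue at least $\lambda>0$;*
- *$\|\partial f_z(x)/\partial\phi(h^j)\|_\infty\le s_0/\sqrt M$ for all $z$, $j$ and $x\in\mathcal X_0$, where $s_0\ge1$.*

*If $\eta\le c\,\delta^2$ and $s_0R(t)\le c\sqrt M$, then each NTK entry on $\mathcal X_0\times\mathcal X_0$ changes by at most $Cs_0R(t)/\sqrt M$ up to step $t$. The constants may depend on $H,c_s,\lambda$, but not on $s_0$.*

For $p=1$ and polylogarithmic $s_0$, this gives constancy for $M^{3/2}/\operatorname{polylog}M$ steps.

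**Open problem (Dependence on the dataset).** The constants in Theorems 12 and 18 depend on the dataset, and Lemma 10 does not make them explicit. Proposition 8, like the theorem of Anil et al., is uniform in $N$. We do not know whether a width polynomial in $N$ suffices in Corollary 13. We also do not know the exact horizon when Assumption 4 fails.

**Open problem (Beyond the horizon).** Our analysis stops at $R(t)=c\sqrt M$, where the kernel has moved by a constant amount. It does not describe the features learned afterwards, nor their relation to the PCA solution studied by Anil et al.

## References

- G. G. Anil, P. Esser, D. Ghoshdastidar. When can we approximate wide contrastive models with neural tangent kernels and principal component analysis? arXiv:2403.08673, 2024.
- L. Carvalho, J. L. Costa, J. Mourão, G. Oliveira. The positivity of the neural tangent kernel. arXiv preprint, 2024.
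- T. Chen, S. Kornblith, M. Norouzi, G. Hinton. A simple framework for contrastive learning of visual representations. ICML, 2020.
- D. D'Acunto. Valeurs critiques asymptotiques d'une fonction définissable dans une structure o-minimale. Ann. Polon. Math. 75, 2000.
- D. D'Acunto, V. Grandjean. A gradient inequality at infinity for tame functions. Rev. Mat. Complut. 18, 2005.
- T. Do, A. Jentzen, B. Kuckuck. On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026.
- A. Draganov, S. Vadgama, E. J. Bekkers. The hidden pitfalls of the cosine similarity loss. arXiv:2406.16468, 2024.
- L. van den Dries, C. Miller. Geometric categories and o-minimal structures. Duke Math. J. 84, 1996.
- S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.
- E. Dyer, G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. ICLR, 2020.
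- M. Fleissner, G. G. Anil, D. Ghoshdastidar. Infinite width limits of self supervised neural networks. AISTATS, 2025.
- J. Huang, H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. ICML, 2020.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.
- C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534, 2023.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier 48, 1998.
- K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. Ann. of Math. 152, 2000.
- C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.
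- A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- J. Plenk, S. Calvo-Ordoñez, Á. Cartea, Y. Gal, M. van der Wilk, K. Ciosek. The neural tangent kernel for classification. arXiv:2605.17606, 2026.
- J. B. Simon et al. On the stepwise nature of self-supervised learning. ICML, 2023.
- A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- Z. Yu, S. Tian, G. Chen. Divergence of empirical neural tangent kernel in classification problems. arXiv:2504.11130, 2025.

## Appendix A: Proofs

### A.1 Lemma 6 [Regularity of the loss]

Write $r=\|f\|$, $\omega=f/r$, $\nu=\nu_p(r)$ and $\rho(r)=r/\nu_p(r)$. The Jacobian of $u$ is

$$
Du(f)=\frac I\nu-\frac{\nu'}{\nu^2}\,\frac{ff^\top}r=\frac{I-\omega\omega^\top}\nu+\rho'(r)\,\omega\omega^\top,
$$

and $Du(0)=I/\nu_p(0)$.

First take $\delta=1$. Then $\nu\ge\max\{r,1/2\}$, $0\le\nu'\le1$, and $\nu'$ is Lipschitz on $[0,\infty)$. The map $f\mapsto ff^\top/r$ is Lipschitz and has norm $r$. Hence $Du$ is bounded and Lipschitz. By rescaling, for general $\delta$ we have $\|u\|\le1$ and $\|Du\|\le C/\delta$, and $Du$ is $C/\delta^2$-Lipschitz.

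The loss is an average of terms, each involving at most $(Q+1)Z$ coordinates of $F$. The first two claims therefore follow from the chain rule.

For $p<\infty$ we have $\rho'(r)=\delta^p/\nu^{p+1}\le1/\nu$ and $\nu\le\delta+r$. So every eigenvalue of the symmetric matrix $Du(f_a)$ is at least $\delta^p(\delta+\|F\|)^{-p-1}$. This gives (4). ∎

### A.2 Lemma 7 [Change in averages over neurons]

Since $\phi$ is Lipschitz, $\|\nabla\psi_\alpha(\xi)\|\le C(1+\|\xi\|)$. By (3), step $s$ multiplies $1+\|\xi_m\|$ by at most $1+C\|d(s)\|_1/\sqrt M$. As $S(t)\le\sqrt M$, we get $1+\|\xi_m(s)\|\le C(1+\|\xi_m(0)\|)$ for $s\le t$. Consequently,

$$
\|\xi_m(s+1)-\xi_m(s)\|\le C(1+\|\xi_m(0)\|)\,\frac{\|d(s)\|_1}{\sqrt M}\qquad(s<t). \tag{10}
$$

On $\mathcal E_0$, the average over $m$ of any fixed power of $1+\|\xi_m(0)\|$ is bounded by a constant.

In case (i), $|k(\xi_m(s+1))-k(\xi_m(s))|\le C(1+\|\xi_m(0)\|)^{A+1}\|d(s)\|_1/\sqrt M$. Average over $m$ and sum over $s$.

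In case (ii), the remainder in the first-order Taylor expansion of $k$ along the step is at most $C(1+\|\xi_m(0)\|)^{A+2}\|d(s)\|_1^2/M$. Averaging gives (5), and summing (5) gives (6). ∎

### A.3 Proposition 8 [Bounds for arbitrary data]

By (2) and Assumption 3, the functions $k=k^{ij}_{x,\tilde x}$ satisfy, uniformly over $x,\tilde x\in\mathcal X$,

$$
|k(\xi')-k(\xi)|\le C(1+\|\xi\|)^2\|\xi'-\xi\|+C\|\xi'-\xi\|^2. \tag{11}
$$

In particular they are uniformly pseudo-Lipschitz. Lemma 6 gives $S(t)\le C\eta t/\delta$, so (a) follows from Lemma 7(i).

For (b), consider the ball $\|\theta-\theta(0)\|\le2\sqrt M$. On $\mathcal E_0$ we have $\|\theta\|\le C\sqrt M$ in this ball. Hence, for $\theta,\theta'$ in the ball,

$$
\|\nabla F_\alpha(\theta)\|^2\le\frac CM\sum_m(1+\|\xi_m\|)^2\le C,
$$

$$
\|\nabla F_\alpha(\theta)-\nabla F_\alpha(\theta')\|^2\le\frac CM\sum_m(1+\|\xi_m\|)^2\|\xi_m-\xi'_m\|^2\le C\|\theta-\theta'\|^2 .
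$$

By Lemma 6, $\nabla_\theta\mathcal L$ is bounded by $C/\delta$ and is $C/\delta^2$-Lipschitz on the ball.

Let $\eta\le c\delta^2$. A step that starts within distance $\sqrt M$ of $\theta(0)$ has length at most $1$. It lowers the loss by at least $\|\theta(s+1)-\theta(s)\|^2/(2\eta)$. If all steps before $t$ start there, the Cauchy–Schwarz inequality gives

$$
\|\theta(t)-\theta(0)\|^2\le2\eta t\,(\max l-\min l).
$$

The right side is at most $M$ when $\eta t\le cM$. By induction, the bound holds for all such $t$. Averaging (11) over the neurons and applying Cauchy–Schwarz again gives $\Delta(t)\le C\sqrt{\eta t/M}+C\eta t/M$, which proves (b). ∎

### A.4 Lemma 9 [Positivity of the limiting kernel]

The derivatives in $w$ contribute $\Sigma\otimes I_Z$ to $G$, and the derivatives in $v$ contribute a positive semidefinite matrix. So it suffices to treat $\Sigma$.

If $\Sigma$ is singular, then $\sum_a\gamma_a\phi(v^\top\bar x_a)=0$ for all $v$, with some coefficient non-zero, say $\gamma_1$. For each $a\ge2$ choose $e_a$ with $e_a^\top\bar x_a=0$ and $e_a^\top\bar x_1=1$. Take successive finite differences in $v$ with increments $\tau e_2,\dots,\tau e_P$. Every term with $a\ge2$ disappears. Thus the $(P-1)$-th difference of $\phi$ with step $\tau$ vanishes identically, for every $\tau$.

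The same holds for each mollification of $\phi$, whose $(P-1)$-th derivative is therefore zero. So $\phi$ is a limit of polynomials of bounded degree, and is itself a polynomial. A Lipschitz polynomial is affine, which contradicts Assumption 4. ∎

### A.5 Lemma 10 [Gradient inequality for normalised losses]

Both inequalities are invariant under the substitution $F\mapsto F/\delta$, so we take $\delta=1$. Put

$$
\sigma(F)=(1+\|F\|)\,\|\nabla L(F)\|.
$$

"Definable" means definable in the o-minimal structure $\mathbb R_{\rm an}$ of globally subanalytic sets. The map $u$ is semialgebraic and $l$ is analytic near a compact cube. Hence $L$ is a bounded, definable $C^1$ function.

We use the following facts. For (F1) and (F2), see van den Dries and Miller (1996).

- **(F1)** Definability is preserved by first-order constructions. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of non-empty sets has a definable selection.
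- **(F2)** A definable function $g:(0,\tau_0)\to\mathbb R$ is $C^1$ near $0^+$. Either it vanishes there, or $g(\tau)\sim b\tau^\mu$ for some $b\ne0$ and $\mu\in\mathbb Q$.
- **(F3)** For a definable $C^1$ function $L$ on a Euclidean space, only finitely many $y\in\mathbb R$ admit a sequence $F_j$ with $L(F_j)\to y$ and $\sigma(F_j)\to0$. These are the critical values and the asymptotic critical values (D'Acunto, 2000).

Applying (F2) to $g'$ and integrating gives two consequences. If $g$ is bounded, then $g'=O(\tau^{\kappa-1})$ for some $\kappa>0$. If $g\to+\infty$, then $g\sim b\tau^{-\mu}$ for some $\mu>0$, and $\tau g'/g\to-\mu$.

Let $\mathcal C$ be the finite set in (F3). It contains $L(0)$, since $\nabla L(0)=0$. Let $A=\max_{\mathbb B^P}\|\nabla\Psi\|$. If $p<\infty$, fix $c_1>0$ with

$$
(Ac_1^p)^{1/(p+1)}\le\frac1{4P}.
$$

**Levels near $\mathcal C$.** Fix $y\in\mathcal C$ and a sign. For $\tau>0$ let

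$$
\mathcal A_\tau=\big\{F:\ L(F)=y\pm\tau,\ \ \|\nabla L(F)\|<c_1\tau^{1+1/p}\big\},
$$

where the second condition is omitted if $p=\infty$. We claim that for some $c>0$ and $\kappa\in(0,1)$,

$$
\sigma\ge c\,\tau^{1-\kappa}\quad\text{on }\mathcal A_\tau,\ \text{for all small }\tau. \tag{12}
$$

By (F1), $\mathcal A_\tau$ is either empty for all small $\tau$ or non-empty for all small $\tau$. Only the second case needs proof. For small $\tau$ we have $y\pm\tau\notin\mathcal C$, so $m(\tau)=\inf_{\mathcal A_\tau}\sigma$ is positive. Choose a definable curve $F(\tau)\in\mathcal A_\tau$ with $\sigma(F(\tau))\le2m(\tau)$. Differentiating $L(F(\tau))=y\pm\tau$ gives

$$
1\le\sum_{a=1}^P\big|\nabla_{f_a}L^\top f_a'(\tau)\big|. \tag{13}
$$

We bound each term as $\tau\to0$, decreasing $\kappa>0$ finitely many times.

If $f_a(\tau)$ is bounded, then $\|f_a'\|=O(\tau^{\kappa-1})$. The term is then at most $Cm(\tau)\tau^{\kappa-1}$.

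Otherwise write $f_a=r\omega$, with $\|\omega\|=1$ and $r\sim b\tau^{-\mu}$, $\mu>0$. Then $f_a'=r\omega'+r'\omega$. Since $\omega$ is bounded and definable, the angular part contributes at most

$$
r\,\|\nabla L\|\,\|\omega'\|\le Cm(\tau)\tau^{\kappa-1}.
$$

For the radial part, A.1 gives $|\nabla_{f_a}L^\top\omega|\le A\rho'(r)$. If $p=\infty$, this is zero once $r\ge1$. If $p<\infty$, then $\rho'(r)\le r^{-p-1}$, so the radial part contributes at most

$$
T=(\mu+o(1))\,\frac r\tau\,\min\big\{Ar^{-p-1},\ c_1\tau^{1+1/p}\big\}.
$$

*Case $\mu>1$.* The first entry of the minimum gives $T=O(\tau^{p\mu-1})\to0$.

*Case $\mu\le1$.* The minimum is at most the geometric mean of its entries with weights $1/(p+1)$ and $p/(p+1)$. This mean equals $(Ac_1^p)^{1/(p+1)}\tau/r$. Hence $T\le(1+o(1))/(4P)$.

In both cases $T\le1/(2P)$ for small $\tau$. So (13) yields $1\le Cm(\tau)\tau^{\kappa-1}+1/2$, which is (12).

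**Conclusion.** Take the smallest $\kappa$ and $c$ over the finitely many choices of $y$ and sign. There is then $\tau_0>0$ such that every $F$ with $0<\operatorname{gap}(L(F))<\tau_0$ either lies in one of the sets $\mathcal A_\tau$ and satisfies (7), or satisfies (8) with constant $c_1$. For $p=\infty$ only the first alternative occurs.

If the gap is zero, (7) is trivial. On the set where the gap is at least $\tau_0$, the function $\sigma$ is bounded away from zero, by the definition of $\mathcal C$ and the boundedness of $L$. So (7) holds there after decreasing $c$. ∎

### A.6 Lemma 11 [Length of approximate kernel descent]

Write $g_s=\|\nabla L(F(s))\|$ and $L_s=L(F(s))$. By (9),

$$
\|F(s+1)-F(s)\|\le2\Lambda\eta g_s,\qquad \nabla L(F(s))^\top\big(F(s+1)-F(s)\big)\le-\tfrac\lambda2\eta g_s^2 .
$$

By Lemma 6, $g_s\le C/\delta$ and $\nabla L$ is $C/\delta^2$-Lipschitz. For small enough $\eta_0$ we therefore have

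$$
L_s-L_{s+1}\ge\tfrac\lambda4\eta g_s^2, \tag{14}
$$

and every $F$ on the segment from $F(s)$ to $F(s+1)$ satisfies

$$
\|\nabla L(F)\|\le2g_s,\qquad \delta+\|F\|\le2(\delta+\|F(s)\|).
$$

**One step.** Fix a threshold $g_*>0$ and suppose that $g_s\ge g_*$. Each $y\in I_s=[L_{s+1},L_s]$ is the value of $L$ at some point of the segment. Applying Lemma 10 at that point gives, for $y\in I_s\setminus\mathcal C$,

$$
\frac1{g_s}\le C(\delta+\|F(s)\|)\operatorname{gap}(y)^{\kappa-1}+C\min\Big\{\frac1{g_*},\ \frac\delta{\operatorname{gap}(y)^{1+1/p}}\Big\}.
$$

The last term is absent if $p=\infty$. We integrate over $I_s$ and use (14) to get

$$
\eta g_s\le a_s(\delta+\|F(s)\|)+b_s\qquad\text{whenever }g_s\ge g_*. \tag{15}
$$

Here $a_s=C\int_{I_s}\operatorname{gap}(y)^{\kappa-1}dy$, and $b_s$ is $C$ times the integral of the minimum over $I_s$. We set $b_s=0$ if $p=\infty$.

**Summation.** The intervals $I_s$ have disjoint interiors and lie in the bounded range of $L$, and $\mathcal C$ is finite. Hence

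$$
\sum_sa_s\le C,\qquad \sum_sb_s\le C\int_0^\infty\min\Big\{\frac1{g_*},\frac{\delta}{\tau^{1+1/p}}\Big\}d\tau\le C\Big(\frac{\delta^p}{g_*}\Big)^{1/(p+1)}. \tag{16}
$$

The last integral is computed by splitting it at $\tau=(\delta g_*)^{p/(p+1)}$.

Let $B_s=\delta+\|F(0)\|+2\Lambda\eta\sum_{j<s}g_j$, so that $\delta+\|F(s)\|\le B_s$. Whether or not $g_s\ge g_*$, we obtain from (15)

$$
B_{s+1}\le(1+2\Lambda a_s)B_s+2\Lambda(b_s+\eta g_*).
$$

By (16), the product of the factors $1+2\Lambda a_s$ is bounded. Therefore

$$
B_t\le C\Big(B_0+\eta tg_*+\sum_sb_s\Big).
$$

For $p=\infty$, let $g_*\to0$. For $p<\infty$, take $g_*=\delta^p/R(t)^{p+1}$, so that $\eta tg_*\le R(t)$ and $\sum_sb_s\le CR(t)$. In both cases $S(t)\le CB_t\le C(\|F(0)\|+R(t))$. ∎

### A.7 Theorem 12 and Corollary 13 [Upper bound on the change in NTK]

**Initialisation.** We have $\mathbb E\|F(0)\|^2=Z\operatorname{tr}\Sigma$ and $\mathbb E[X_\alpha\psi_\beta]=G_{\alpha\beta}$. By the Markov and Chebyshev inequalities, with probability at least $1-\epsilon/4$,

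$$
\|F(0)\|\le C,\qquad\max_{\alpha,\beta}\big|[X_\alpha\psi_\beta]_0-G_{\alpha\beta}\big|\le C/\sqrt M.
$$

We work on the intersection of this event with $\mathcal E_0$.

**Path length.** Suppose that $1+S(s)\le\sqrt M$. Since $\|d(s)\|_1\le1$, we have $S(s+1)\le\sqrt M$. Apply (5) to $\psi_\beta$ and Lemma 7(i) to $X_\alpha\psi_\beta$. This gives

$$
\|F(s+1)-F(s)-G\,d(s)\|\le C\,\frac{1+S(s)}{\sqrt M}\,\|d(s)\|. \tag{17}
$$

So there is $c_0\in(0,1]$ such that (9) holds at step $s$ whenever $1+S(s)\le c_0\sqrt M$.

Suppose this last inequality holds for all $s<t'$, where $t'\le t$. Lemma 11 then gives $1+S(t')\le C_1R(t')$, with $C_1\ge1$ independent of $t'$. If $R(t)\le(c_0/C_1)\sqrt M$, the inequality thus holds at $t'$ as well.

By induction, (9) and (17) hold for all $s<t$, the loss is non-increasing, and

$$
S(t)\le CR(t),\qquad\max_{s\le t}\|F(s)\|\le CR(t). \tag{18}
$$

By (10), $\|\theta(s+1)-\theta(s)\|\le C\|d(s)\|_1$, which bounds the path length. By (11) and Lemma 7(i), $\Delta(t)\le CR(t)/\sqrt M$.

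**The rate $R(t)^2/M$.** Let $\phi''$ be Lipschitz and let $k=k^{ij}_{x,\tilde x}$. Then $\nabla k$ and $X_\alpha k$ are pseudo-Lipschitz, uniformly over $x,\tilde x\in\mathcal X$. For $\alpha=(a,z)$,

$$
X_\alpha k=\phi(v^\top\bar x_a)\,\partial_{w_z}k+w_z\,\phi'(v^\top\bar x_a)\,\bar x_a^\top\nabla_vk .
$$

Since $k$ is even under $w\mapsto-w$, the function $X_\alpha k$ is odd, and so $\mathbb E[X_\alpha k]=0$.

We use a standard maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Let the functions $g_\tau$ be indexed by a bounded subset of a Euclidean space. Suppose that $|g_\tau|\le\bar g$ and $|g_\tau-g_{\tau'}|\le\bar g\,\|\tau-\tau'\|$, with $\mathbb E\bar g^2<\infty$. Then $\mathbb E\sup_\tau|[g_\tau]_0-\mathbb Eg_\tau|\le C/\sqrt M$.

This applies to $X_\alpha k^{ij}_{x,\tilde x}$, indexed by $(x,\tilde x)$, with $\bar g$ a polynomial in $\|\xi\|$. So outside a further event of probability $\epsilon/4$, we have $|[X_\alpha k]_0|\le C/\sqrt M$ for all these functions at once. Lemma 7(i) and (18) give $|[X_\alpha k]_s|\le CR(t)/\sqrt M$ for $s\le t$. Then (6) gives $\Delta(t)\le CR(t)^2/M$. The total failure probability is at most $3\epsilon/4$.

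**Corollary 13.** For $p=\infty$ we have $R\equiv1$, so the theorem applies to every $t$ once $M\ge C$. The trajectory has finite length and therefore converges. Since $\eta\nabla_\theta\mathcal L(\theta(t))=\theta(t)-\theta(t+1)\to0$, the limit is stationary. ∎

### A.8 Lemma 15 [Levels below chance are regular]

The image of $u$ is the open unit ball. To prove $\inf L<l(0)$, it therefore suffices to find an interior point of $\mathbb B^P$ at which $\Psi<l(0)$.

(a) The function $\Psi-l(0)$ is a quadratic form, so $U^\top\nabla\Psi(U)=2(\Psi(U)-l(0))$. Every critical point thus has value $l(0)$. The form is non-zero, and it has trace zero because no input is paired with itself. Hence it takes negative values arbitrarily near the origin.

(b) Write $U_x$ for the block of $U$ belonging to the input $x$. Since $x_{n,1}$ occurs only once, the gradient of $\Psi$ in $U_{x_{n,1}}$ is $N^{-1}(\partial_1l)\,U_{x_n}$. At a critical point, all $U_{x_n}$ therefore vanish, and $\Psi=l(0)$.

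Now take $U_{x_{1,1}}=e/2$ for a unit vector $e$, and set all other blocks to zero. At this point $\Psi=l(0)$, and the gradient in $U_{x_1}$ is $\partial_1l(0)\,e/(2N)\ne0$. So $\Psi<l(0)$ at some nearby point. ∎

### A.9 Lemma 16 [Growth of the representations]

By compactness, $\|\nabla\Psi\|\ge\gamma>0$ on $\{U\in\mathbb B^P:\Psi(U)\le y\}$. Let $B=\delta+\max_{s\le t}\|F(s)\|$. The loss is non-increasing, so (4) gives

$$
g_s\ge g_*:=\gamma\delta^p/B^{p+1}\qquad\text{for }\lfloor t/2\rfloor\le s<t.
$$

There are at least $t/2$ such steps. Summing (15) over them and using (16),

$$
\frac{\eta t}2\cdot\frac{\gamma\delta^p}{B^{p+1}}\le CB+C\gamma^{-1/(p+1)}B .
$$

Thus $B^{p+2}\ge c\,\delta^p\eta t$. ∎

### A.10 Lemma 17 [The NTK detects the norm of the output layer]

Any $h$ of the stated form is even in $w$, so $\mathbb E[X_\alpha h]=0$ as in A.7.

Define the linear map $\mathcal Tk=(\mathbb E[X_\beta X_\alpha k])_{\alpha,\beta}$, which takes values in a finite-dimensional space of matrices. We must show that $\mathcal T(\|w\|^2)$ lies in the span of the matrices $\mathcal Tk^{\rm tr}_{x,\tilde x}$, $x,\tilde x\in\mathcal X$. Let $\Gamma$ be orthogonal to this span. It suffices to prove that $\langle\Gamma,\mathcal T(\|w\|^2)\rangle=0$.

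**Integration by parts.** Put $X_\alpha^*g=g\,\xi^\top\nabla\psi_\alpha-\operatorname{div}(g\nabla\psi_\alpha)$. For smooth $g,k$ whose derivatives all have polynomial growth, Gaussian integration by parts gives $\mathbb E[g\,X_\alpha k]=\mathbb E[k\,X^*_\alpha g]$. Hence

$$
\langle\Gamma,\mathcal Tk\rangle=\mathbb E[\zeta k],\qquad \zeta=\sum_{\alpha,\beta}\Gamma_{\alpha\beta}X_\alpha^*X_\beta^*1 .
$$

By Assumption 5, $\zeta$ has polynomial growth. Let $\upsilon$ be the first coordinate of $v$, and set

$$
A_r=\mathbb E[\zeta\,\upsilon^r],\qquad B_r=\mathbb E[\zeta\,\|w\|^2\upsilon^r].
$$

Our goal is to show that $B_0=0$.

**High moments vanish.** Let $x$ and $\tilde x$ be $a$ and $b$ times the first basis vector, with $|a|,|b|\le c_{in}$. The orthogonality of $\Gamma$ says that

$$
\mathbb E\Big[\zeta\,\big(Z\phi(a\upsilon)\phi(b\upsilon)+\|w\|^2\,ab\,\phi'(a\upsilon)\phi'(b\upsilon)\big)\Big]=0 .
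$$

Differentiate $i\ge1$ times in $a$ and $j\ge1$ times in $b$ at $a=b=0$. This is permitted because the derivatives of $\phi$ are bounded. We obtain

$$
\phi^{(i)}(0)\,\phi^{(j)}(0)\,\big(ZA_{i+j}+ij\,B_{i+j-2}\big)=0 .
$$

By Assumption 5, every large even $r$ can be written as $r=i+j$ with $3\le i\le j$, in such a way that the derivatives of $\phi$ of orders $i-2$, $i$, $j$ and $j+2$ are all non-zero at $0$. The pairs $(i,j)$ and $(i-2,j+2)$ have the same sum and different products. Subtracting the two resulting equations $ZA_r+ijB_{r-2}=0$ and $ZA_r+(i-2)(j+2)B_{r-2}=0$ gives $B_{r-2}=0$. So $B_r=0$ for all large even $r$.

**The zeroth moment vanishes.** Consider

$$
\chi(\tau)=\mathbb E\big[\zeta\,\|w\|^2\cos(\tau\upsilon)\big]=\sum_{r\ge0}\frac{(-1)^rB_{2r}}{(2r)!}\,\tau^{2r}.
$$

The expansion is valid for all real $\tau$, because $\mathbb E[|\zeta|\,\|w\|^2\cosh(\tau\upsilon)]<\infty$. By the previous step, $\chi$ is a polynomial. By the Riemann–Lebesgue lemma, $\chi(\tau)\to0$ as $\tau\to\infty$. So $\chi\equiv0$, and in particular $B_0=0$. ∎

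### A.11 Theorem 18 [Matching lower bound]

Write $R=R(t)$. For $R\ge2$, the quantities $R^2$ and $(\delta^p\eta t)^{2/(p+2)}$ agree up to a factor of $4$. So the upper bound follows from Theorem 12, and it remains to show that $\Delta(t)\ge cR^2/M$.

Let $h$ be as in Lemma 17. By Chebyshev's inequality, with probability at least $1-\epsilon/4$, all of the averages $[X_\alpha h]_0$ and $[X_\beta X_\alpha h]_0$ are at most $C/\sqrt M$ in absolute value. We intersect this event with the one in A.7.

**The average of $h$ hardly moves.** Let $s\le t$. By (18) and Lemma 7(i), $|[X_\beta X_\alpha h]_s|\le CR/\sqrt M$. Applying (6) to $X_\alpha h$ gives $|[X_\alpha h]_s|\le C/\sqrt M+CR^2/M$. Applying (6) to $h$ then gives

$$
M\,\big|[h]_s-[h]_0\big|\le CR+CR^3/\sqrt M .
$$

By the definition of $h$, it follows that

$$
\|W(s)\|_F^2-\|W(0)\|_F^2\le CM\Delta(t)+CR+CR^3/\sqrt M\qquad(s\le t). \tag{19}
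$$

**The output layer grows.** The network is linear in $W$, so (3) gives $\langle W(s),W(s+1)-W(s)\rangle=F(s)^\top d(s)$. Therefore

$$
\|W(s+1)\|_F^2-\|W(s)\|_F^2\ge2F(s)^\top d(s).
$$

Let $E(F)=F^\top G^{-1}F$, and write $F(s+1)=F(s)+Gd(s)+e(s)$. By (17) and (18), $\|e(s)\|\le CR\|d(s)\|/\sqrt M$ and $\|F(s)\|\le CR$. Hence

$$
\begin{aligned}
E(F(s+1))-E(F(s))&=2F(s)^\top d(s)+2F(s)^\top G^{-1}e(s)+E\big(Gd(s)+e(s)\big)\\
&\le2F(s)^\top d(s)+CR^2\|d(s)\|/\sqrt M+C\|d(s)\|^2 .
\end{aligned}
$$

We sum over the steps, using $\|d(s)\|_1\le1$, $S(t)\le CR$ and $\|F(0)\|\le C$. This gives

$$
\|W(s)\|_F^2-\|W(0)\|_F^2\ge\|F(s)\|^2/\Lambda-CR-CR^3/\sqrt M\qquad(s\le t). \tag{20}
$$

**Conclusion.** Choose $s\le t$ to maximise $\|F(s)\|$. By Lemma 16, $\|F(s)\|\ge cR$ once $R$ exceeds a constant. Combining (19) and (20),

$$
CM\Delta(t)\ge R^2\Big(c-\frac CR-\frac{CR}{\sqrt M}\Big).
$$

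The bracket is at least $c/2$ when $R$ is above a sufficiently large constant and $R/\sqrt M$ is below a sufficiently small one. ∎

### A.12 Corollary 19 [Exact horizon]

If $t_M=o(M^{1+p/2})$, then $R(t_M)=o(\sqrt M)$. Theorem 12 holds for every $\epsilon$ with the same $\eta_0$, so $\Delta(t_M)\to0$ in probability.

Conversely, suppose that $t_M\ge aM^{1+p/2}$ along a subsequence, for some $a>0$. By Lemma 15 we can choose a regular level $y$ with $\inf L<y<l(0)$.

By the central limit theorem, $F(0)$ converges in law to $\mathcal N(0,\Sigma\otimes I_Z)$, which has full support by Lemma 9. The set $\{L<y\}$ is open and non-empty. So there is $\pi_0>0$ such that $\mathbb P(L(F(0))<y)\ge\pi_0$ for all large $M$.

Apply Theorem 18 with $\epsilon=\pi_0/2$ and $t=\lfloor a'M^{1+p/2}\rfloor$, where $a'\in(0,a]$ is small enough that $R(t)\le c\sqrt M$ for large $M$. On the event constructed in A.11, the loss is non-increasing up to step $t$. So $L(F(0))<y$ implies the hypothesis of that theorem. Along the subsequence, with probability at least $\pi_0/2$, we get $\Delta(t_M)\ge\Delta(t)\ge c'$ for some $c'>0$ independent of $M$. ∎

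### A.13 Proposition 20 [Upper bound for deep networks]

Fix $x\in\mathcal X_0$, $z\in[Z]$ and $\theta$ with $r=\|\theta-\theta(0)\|\le\sqrt M$. A subscript $0$ denotes the value at $\theta(0)$. All weight matrices have spectral norm at most $C\sqrt M$. Induction over the layers gives

$$
\|\phi(h^j)\|\le C\sqrt M,\qquad\|h^j-h^j_0\|\le Cr .
$$

Let $b^j=\partial f_z/\partial\phi(h^j)$ and $\gamma^j=\phi'(h^j)\odot b^j$. Then $b^H=W_{\cdot z}/\sqrt M$ and $b^j=(U^j)^\top\gamma^{j+1}/\sqrt M$. All these vectors therefore have norm at most $C$. Moreover, $\|b^H-b^H_0\|\le r/\sqrt M$ and

$$
\|\gamma^j-\gamma_0^j\|\le C\|b^j-b_0^j\|+C\|b_0^j\|_\infty\,r,\qquad
\|b^j-b_0^j\|\le\frac{Cr}{\sqrt M}+C\|\gamma^{j+1}-\gamma_0^{j+1}\| .
$$

By backward induction, all these differences are at most $Cs_0r/\sqrt M$.

The non-zero blocks of $\nabla_\theta f_z$ are $\gamma^1x^\top$, $\gamma^{j+1}\phi(h^j)^\top/\sqrt M$ and $\phi(h^H)/\sqrt M$. Hence

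$$
\|\nabla_\theta f_z(x;\theta)\|\le C,\qquad\|\nabla_\theta f_z(x;\theta)-\nabla_\theta f_z(x;\theta(0))\|\le Cs_0r/\sqrt M. \tag{21}
$$

Let $J(\theta)$ be the Jacobian of $F$, and put $G=J(\theta(0))J(\theta(0))^\top$. Its spectrum lies in $[\lambda,C]$. Take $\eta/\delta^2$ small enough that Lemma 11 applies and $\|d(s)\|_1\le1$.

Suppose that $s_0(1+S(s))\le c_0\sqrt M$ for a small constant $c_0$. By (21) and induction over the steps, $\theta(0),\dots,\theta(s+1)$ all lie within distance $CS(s+1)\le Cc_0\sqrt M/s_0$ of $\theta(0)$. We have

$$
F(s+1)-F(s)=\bar J\,J(\theta(s))^\top d(s),
$$

where $\bar J$ is the average of $J$ over the segment from $\theta(s)$ to $\theta(s+1)$. By (21), $\|\bar JJ(\theta(s))^\top-G\|\le Cc_0$. So (9) holds at step $s$ if $c_0$ is small enough.

The induction in A.7 now gives $\|\theta(s)-\theta(0)\|\le CS(s)\le CR(t)$ for all $s\le t$, provided $s_0R(t)\le c\sqrt M$. The claim follows from (21). ∎
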